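# Safety After Training: Sharp Rates for Test-Time-Only Safety Layers in Continuous Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much imitation performance is lost when an imitator is trained without safety constraints and made safe only at test time. We consider linear dynamics, convex safe sets and worst-case disturbances. If the imitator has Wasserstein training error $\varepsilon$, the optimal worst-case per-step error of a test-time-only safety layer is $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$. The total error is therefore linear in the horizon, without retraining. Our layer treats the imitator as a black box and makes one safety check per step. The lower bound holds even for layers with full knowledge of the imitator and unlimited computation. For controllable systems with polytopic safe sets we prove a dichotomy. If the boundary of the safe state set can always be left, a test-time-only layer attains $O(\varepsilon)$, as end-to-end training does. Otherwise every layer loses $\Omega(\sqrt\varepsilon)$, and every least-restrictive layer loses a constant per step, even when $\varepsilon$ is exponentially small in the horizon.

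## 1 Introduction and Related Work

A safety layer corrects the actions of a learned policy so that hard constraints hold. In imitation learning (IL), one can train with the layer in the loop or attach it afterwards. The second option is cheaper, and for a pretrained policy it may be the only one. This paper asks what it costs.

**Train-time versus test-time safety.** Geiger and Straehle (2022) analyzed this question for generative adversarial IL (Ho and Ermon, 2016). With training error $\varepsilon$ and horizon $T$, they bound the total error by $O(\varepsilon T)$ when the layer is part of training. They also give an example where attaching the layer afterwards costs order $\min\{\varepsilon T^2,T\}$. Their analysis concerns finite spaces, total variation and one fixed layer, while their method is for continuous control. This leaves open what the *best* test-time-only layer achieves, and in which systems training with the layer matters.

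**Existing guarantees and their limitations.** Oh et al. (2025) show that least-restrictive filters lose no asymptotic performance in reinforcement learning, provided they are used during training. Cao and Borrelli (2026) also enforce safety during training. For a filter attached afterwards, Jun and Joa (2026) prove a bound that is quadratic in the effective horizon and assumes that the filter changes the policy little at every state. Simchowitz et al. (2025) prove exponential compounding of errors in continuous IL, for the different problem of offline learning with unknown dynamics. We know of no earlier optimal rate over all test-time-only layers in continuous control.

**Control ideas we build on.**

1. Simulating the unconstrained closed loop and steering the plant towards it is the idea of model recovery anti-windup (Teel and Kapoor, 1997; Cristofaro et al., 2019). For unstable plants, that literature works with a margin from the boundary of the controllable region, and it has observed that trajectories stick near this boundary (see Galeani et al., 2007).
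2. Mixing an aggressive trajectory with a cautious one is familiar from reference governors and interpolating control (Garone et al., 2017; Nguyen et al., 2013).
3. Neighboring feasible trajectory estimates repair constraint violations on a fixed time interval under an inward-pointing condition (Frankowska and Rampazzo, 2000; Bettiol et al., 2010).

Our general upper bound requires no margin of the demonstrator and no inward-pointing condition, and its constant does not depend on the horizon.

**Main contributions and paper structure.**

- We determine the optimal worst-case rate of test-time-only safety, including its logarithmic factor (Theorem 1).
- For every controllable polytopic system, we show that the optimal exponent of $\varepsilon$ is $1$ or $1/2$. It is $1/2$ exactly when the system has a *trap* (Theorem 2).
- We show that a preview of $O(\log(1/\varepsilon))$ steps closes the gap to end-to-end training (Proposition 1).
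- We give a simple layer that attains the optimal worst-case rate (Section 4).

Proofs are in Appendix A.

## 2 Setting and Problem Formulation

**Setting and definitions.**

- The ego agent has state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$, with $x_1$ fixed. For a pair $z=(x,u)$ we write $x(z)$ and $u(z)$ for its components, and $Fz=Ax+Bu$. We assume that $(A,B)$ is stabilizable.
- Other agents act through disturbances $w_t$ in a compact set $W$. A *trajectory* is a sequence of pairs satisfying
$$x_{t+1}=Fz_t+w_t .$$
The ego can thus recover $w_t$ after each step.
- Before acting, the ego observes a *context* $\xi_t$ in a metric space, such as a route command. An *environment* is an arbitrary law of $(\xi_t,w_t)_t$ that the ego does not influence.
- The *safe set* $\Gamma\subset\mathbb R^{n+m}$ is compact and convex, with diameter $R$. Its projection $C$ is the set of safe states, and $\Gamma(x)=\{u:(x,u)\in\Gamma\}$ is the safe action set. We assume worst-case invariance: $F\Gamma+W\subset C$. A trajectory is *safe* if all its pairs lie in $\Gamma$.
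- There is a deterministic *fallback controller* with margin $r>0$. For all disturbances, its trajectory $y_t$ from $x_1$ is such that the closed ball of radius $r$ around $y_t$ lies in $\Gamma$. It need not resemble the demonstrator.
- Policies may be randomized and time-dependent. Their *per-step imitation distance* is
$$D(\pi,\pi')=\sup_\varphi\frac1T\Big|\mathbb E_\pi\sum_{t=1}^T\varphi(\xi_t,z_t)-\mathbb E_{\pi'}\sum_{t=1}^T\varphi(\xi_t,z_t)\Big| ,$$
where $\varphi$ ranges over costs that are 1-Lipschitz for the sum of the context metric and the Euclidean norm $\|\cdot\|$. This is the Wasserstein distance between the time-averaged distributions.

Linear dynamics, convex safety costs and open-loop other agents are also the assumptions of Proposition 2 of Geiger and Straehle (2022). We call $(A,B,W,\Gamma)$ together with the fallback a *system*. The positive constants $c$ and $K$, and the meaning of "small $\varepsilon$", depend only on the system.

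**Goal formulation.** We are given an imitator $\pi^U$ trained without constraints. An *$\varepsilon$-instance* consists of an environment and a safe demonstrator $\pi^D$ with $D(\pi^U,\pi^D)\le\varepsilon$.

A *test-time-only layer* is any causal controller $\pi^O$ that is safe in every environment. It may use memory and randomness, and it may depend arbitrarily on the system, $T$, $\varepsilon$ and $\pi^U$. It may not depend on the environment or the demonstrator, since access to those is what training provides.

The goal is to minimize $D(\pi^O,\pi^D)$ in the worst $\varepsilon$-instance. As in Geiger and Straehle (2022), the benchmark is end-to-end training to the same accuracy, which gives per-step error $\varepsilon$.

A layer is *transparent* if it executes the actions of $\pi^U$ until the first time one of them is unsafe. Projections onto $\Gamma(x)$ and all other least-restrictive filters are transparent.

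## 3 Theoretical Tools and Analysis of Test-Time-Only Safety

### 3.1 Shadow Trajectories and Safe Blending

A layer can run $\pi^U$ on a simulated state that is driven by the real contexts and disturbances. The resulting *shadow* $\hat z_t=(\hat x_t,\hat u_t)$ has exactly the law of an unconstrained rollout. With $z_t$ the real trajectory, define
$$\delta_t=\operatorname{dist}(\hat z_t,\Gamma),\qquad V=\sum_{t\le T}\delta_t,\qquad \Delta=\sum_{t\le T}\|z_t-\hat z_t\| .$$
The function $\operatorname{dist}(\cdot,\Gamma)$ is 1-Lipschitz and vanishes along the demonstrator. Hence, in every $\varepsilon$-instance,
$$\mathbb EV\le\varepsilon T,\qquad D(\pi^O,\pi^D)\le\varepsilon+\mathbb E\Delta/T .\tag{1}$$

Fix $G$ such that $M=A+BG$ has spectral radius below one. If $(A,B)$ is controllable, choose $G$ with $M^n=0$. Write $\bar Ge=(e,Ge)$. Choose a norm $|\cdot|$ and $\theta\in(0,1)$ with $|Me|\le(1-\theta)|e|$ and $\|\bar Ge\|\le|e|$. Put
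$$\Lambda=\max\{|F(v-y)|:\operatorname{dist}(v,\Gamma)\le r,\ y\in\Gamma\},\qquad q=1+\frac{\theta r}{r+2\Lambda}\in(1,2).$$

Given *guide* pairs $v_t$ and weights $\lambda_t\in(0,1]$, the *blend* is the feedback law
$$b_t=(1-\lambda_t)v_t+\lambda_ty_t,\qquad e_t=x_t-x(b_t),\qquad u_t=u(b_t)+Ge_t .\tag{2}$$
Weight $\lambda$ on the fallback provides a margin proportional to $\lambda$. That margin suffices to change $\lambda$ by a constant factor in each step.

**Lemma 1 (Safe blending).** *Suppose that for all $t\ge s$ we have $\lambda_{t+1}/\lambda_t\in[1/q,q]$ and*

1. *$x(v_{t+1})=Fv_t+w_t$, unless $\lambda_{t+1}=1$;*
2. *$\operatorname{dist}(v_t,\Gamma)\le\lambda_tr/2$, unless $\lambda_t=\lambda_{t+1}=1$.*

*If $|e_s|\le\lambda_sr/2$, then for all $t\ge s$,*
$$|e_t|\le\lambda_tr/2,\qquad z_t\in\Gamma,\qquad\|z_t-v_t\|\le\lambda_t\big(R+\operatorname{dist}(v_t,\Gamma)\big).$$

A controller that sees violations coming can raise $\lambda$ in time.

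**Proposition 1 (Preview).** *A controller that knows $\delta_1,\dots,\delta_{t+L}$ at time $t$ can stay safe with $\Delta\le Rq^{-L}T+KV$. With unlimited preview, every trajectory $\hat z$ from $x_1$ is within total distance $KV$ of a safe trajectory from $x_1$.*

By (1), a preview of $\lceil\log_q(1/\varepsilon)\rceil$ steps gives error $O(\varepsilon)$. A test-time-only layer has no such preview, because future violations depend on future contexts and disturbances.

### 3.2 The Optimal Error of Test-Time-Only Safety Layers

**Theorem 1 (Optimal worst-case rate).**

**Lower bound.** *There are a controllable system with $n=4$ and polytopic $\Gamma$, and a fixed imitator $\pi^U$, with the following property. For all small $\varepsilon$ and all $T\ge K\sqrt{\log(1/\varepsilon)/\varepsilon}$, every test-time-only layer has an $\varepsilon$-instance with*
$$D(\pi^O,\pi^D)\ge c\sqrt{\varepsilon\log(1/\varepsilon)} .$$

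**Upper bound.** *For every system and every $\varepsilon\in(0,1/2]$, the layer of Section 4 is safe. For all $T$, all $\pi^U$ and all $\varepsilon$-instances it satisfies*
$$D(\pi^O,\pi^D)\le K\sqrt{\varepsilon\log(1/\varepsilon)} .$$

The upper bound assumes no continuity or stability of $\pi^U$, and the demonstrator may operate on the boundary of $\Gamma$. Its constant depends only on $R$, $r$ and $q$.

The environments in the lower bound are deterministic. A single training episode would therefore provide unlimited preview and error $O(\varepsilon)$. The loss is due entirely to the absence of training.

### 3.3 When Does End-to-End Training Matter?

**Definition 1 (Trap).** A *trap* is a state $x\in C$ together with an infinite disturbance sequence under which every safe trajectory from $x$ has all its states on the boundary $\partial C$.

For example, take the unstable system $x'=2x-u$ with $x,u,x'\in[0,1]$. The state $0$ is a trap. In contrast, the maximal safe set of an undisturbed double integrator with symmetric box constraints has no trap, since one can brake to rest and then move slowly to the center.

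**Theorem 2 (Dichotomy).** *Let $(A,B)$ be controllable and let $\Gamma$ be a polytope.*

**(a) No trap.** *There is a transparent layer such that, for all $\varepsilon$, $T$, $\pi^U$ and all $\varepsilon$-instances,*
$$D(\pi^O,\pi^D)\le K\varepsilon .$$

**(b) Trap.** *There is a fixed imitator $\pi^U$ such that, for all small $\varepsilon$:*

- *if $T\ge K/\sqrt\varepsilon$, every layer has an $\varepsilon$-instance with $D(\pi^O,\pi^D)\ge c\sqrt\varepsilon$;*
- *if $T\ge K\log(1/\varepsilon)$, every transparent layer has an $\varepsilon$-instance with $D(\pi^O,\pi^D)\ge c$.*

Together with Theorem 1, this gives the following per-step errors for long horizons.

| System | End-to-end benchmark | Best test-time-only layer | Best transparent layer |
|---|---|---|---|
| No trap | $\varepsilon$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| Trap | $\varepsilon$ | $\Omega(\sqrt\varepsilon)$ and $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ | $\Omega(1)$ |

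Least-restrictive filters are optimal when used during training (Oh et al., 2025). When attached afterwards to a system with a trap, they can fail with $\varepsilon=e^{-\Omega(T)}$. A good layer for such a system must change some actions that are safe.

**Remark 1 (Role of the geometry).** The gap between the exponents $1/2$ and $1$ is specific to polytopes: curved convex sets realize every exponent in between. For general non-convex sets, the error can be constant with $\varepsilon=O(1/T)$. Appendix A.5 gives both examples.

## 4 Method: Shadow Safety Layer

The layer has one integer parameter $L\ge1$, and we set $\gamma=q^{-L}$. It stores a weight $\lambda_t$, a guide state $p_t$, and whether it is *attached* to the shadow. Initially it is attached, with $\lambda_1=\gamma$ and $p_1=x_1$. Each step runs three modules.

**(a) Shadow and check.** Compute $\hat z_t$ and $y_t$ in simulation, and let $\tilde v_t=(1-\gamma)\hat z_t+\gamma y_t$. If $\tilde v_t\notin\Gamma$, raise an *alarm* and detach. If there is no alarm and $\lambda_t=1$, attach.

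**(b) Guide.**

- If attached, set $v_t=\tilde v_t$ and $\lambda_{t+1}=\max\{\gamma,\lambda_t/q\}$.
- If detached, set $v_t=(p_t,u)$ for any $u\in\Gamma(p_t)$, and $\lambda_{t+1}=\min\{1,q\lambda_t\}$.

**(c) Blend.** Execute (2), recover $w_t$, and set $p_{t+1}=Fv_t+w_t$.

Each step uses one call to the imitator, one call to the fallback, one membership test and at most one fail-safe action. No grid over the action space is needed.

**Remark 2 (Closed-form density).** Geiger and Straehle (2022) point out that a safe action set can shrink to a single point, where no density exists. Our layer can avoid this, even in unstable systems. Halve $q-1$, and add to $u_t$ a noise $\eta_t$ that is uniform on a ball of radius $c\lambda_t$. Choose $c$ so that $\|\eta_t\|\le\lambda_tr/2$ and $|B\eta_t|\le\theta\lambda_tr/4$. Since the guide is safe, the proof of Lemma 1 absorbs both terms, and the upper bound of Theorem 1 still holds. Conditionally on the layer's memory, each action is then uniform on a safe ball of radius at least $c\gamma$.

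## 5 Conclusion

For convex linear systems, safety can be added after training with a total error that is linear in the horizon. The price is a square root in the accuracy, up to a logarithm. For controllable polytopic systems, this price must be paid exactly when there is a trap.

The results have limitations. The dynamics must be linear and known, other agents must not react to the ego, and the imitator must be evaluable at a simulated state. For an individual system with a trap, our bounds differ by a factor $\sqrt{\log(1/\varepsilon)}$, although Theorem 1 shows that this factor is needed in the worst case. We have not evaluated the layer experimentally.

## Appendix A. Proofs with Remarks

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** We have $z_t=b_t+\bar Ge_t$ and $F\bar G=M$. With condition 1, this gives
$$e_{t+1}=Me_t+(\lambda_{t+1}-\lambda_t)F(v_t-y_t).$$
By condition 2, the last term has norm at most $(q-1)\lambda_t\Lambda$. By induction and the definition of $q$,
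$$|e_{t+1}|\le\frac{\lambda_tr}2\Big(1-\theta+\frac{2(q-1)\Lambda}r\Big)=\frac{\lambda_tr}2(2-q)\le\frac{\lambda_tr}{2q}\le\frac{\lambda_{t+1}r}2 .$$

Let $\bar v_t$ be the point of $\Gamma$ nearest to $v_t$. Then
$$z_t=(1-\lambda_t)\bar v_t+\lambda_t\Big(y_t+\frac{\bar Ge_t+(1-\lambda_t)(v_t-\bar v_t)}{\lambda_t}\Big).$$
The fraction has norm at most $r$, so $z_t\in\Gamma$ by convexity. Finally, $z_t-v_t=\lambda_t(y_t+\bar Ge_t/\lambda_t-v_t)$ and $y_t+\bar Ge_t/\lambda_t\in\Gamma$, which gives the last claim. ∎

**Proof of Proposition 1.** Blend with guide $\hat z$ and weights
$$\lambda_t=\min\Big\{1,\ \max\big\{q^{-L},\ \max_s m_sq^{-|t-s|}\big\}\Big\},\qquad m_s=\min\{q,4\delta_s/r\}.$$
Terms with $s>t+L$ are at most $q^{-L}$, so the preview determines $\lambda_t$. Consecutive weights have ratio in $[1/q,q]$, and $e_1=0$.

To check condition 2, suppose $\delta_t>\lambda_tr/2$. Since $\lambda_t\ge\min\{1,4\delta_t/r\}$, this forces $\lambda_t=1$. Then $m_t=q$, so $\lambda_{t+1}=1$. Lemma 1 now gives safety and
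$$\Delta\le V+R\sum_t\lambda_t\le Rq^{-L}T+\Big(1+\frac{4R(q+1)}{r(q-1)}\Big)V .$$
For unlimited preview take $L=\infty$. The case $V=0$ is trivial. ∎

### A.2 Proof of Theorem 1

**Upper bound part.** The guide of Section 4 is always safe. It fails to follow the dynamics only when the layer reattaches, which happens at weight one. Also $e_1=0$. So Lemma 1 applies and the layer is safe.

If $\delta_t\le\gamma r$, the decomposition in the proof of Lemma 1 shows that $\tilde v_t\in\Gamma$. Hence there are at most $V/(\gamma r)$ alarms.

Call a time *regular* if the layer is attached and $\lambda_t=\gamma$. All times before the first alarm are regular. Suppose there is an alarm at time $s$ and no further one. Then the layer reattaches by time $s+L$ and is regular from time $s+2L$ on. So at most $2LV/(\gamma r)$ times are irregular.

At a regular time,
$$\|z_t-\hat z_t\|\le\|z_t-\tilde v_t\|+\gamma\|y_t-\hat z_t\|\le2\gamma R+\delta_t .$$
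At any time, $\|z_t-\hat z_t\|\le R+\delta_t$. Summing and using (1),
$$D(\pi^O,\pi^D)\le2\varepsilon+2R\gamma+\frac{2RL\varepsilon}{r\gamma}.$$
Take the smallest $L\ge1$ with $q^{-L}\le\sqrt{\varepsilon\log(1/\varepsilon)}$. Then $L=O(\log(1/\varepsilon))$, and the bound follows.

**Preparation for all lower bounds.** Let the context space be $\mathbb R^{n+m}$, and let $\pi^U$ play $u(\xi_t)$. A trajectory $\hat z$ from $x_1$, with its disturbances, defines the deterministic environment $\xi_t=\hat z_t$. In this environment $\pi^U$ produces $\hat z$, and we call the $\hat z_t$ *commands*.

Suppose a safe trajectory from $x_1$ lies within total distance $\varepsilon T$ of $\hat z$. The demonstrator that replays it gives an $\varepsilon$-instance. The cost $\varphi(\xi,z)=\|z-\xi\|$ then shows that
$$D(\pi^O,\pi^D)\ge\mathbb E\Delta/T-\varepsilon .\tag{3}$$
We draw the commands at random, independently in consecutive time blocks. A lower bound on the expectation of $\Delta$ then holds for at least one realization.

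**Lemma 2 (Hedging).** *Let a block contain times $s_1<\dots<s_H$, and let $I$ be uniform on $\{1,\dots,H\}$. Suppose that the commands and disturbances before $s_i$ are the same for all $I\ge i$. Suppose also that $\|x_{s_I}-\hat x_{s_I}\|\le a$ forces every safe trajectory to deviate from $\hat z$ by at least $\ell$ in total over the block. Then every layer has expected deviation at least $\min\{\ell/2,\,aH/8\}$ in the block.*

*Proof.* Fix the layer's randomness and the other blocks. The distance $\|x_{s_i}-\hat x_{s_i}\|$ is the same for all $I\ge i$. Call $i$ *hedged* if this distance exceeds $a$.

If at least half of the indices are unhedged, the expected deviation is at least $\ell/2$. Otherwise $k>H/2$ indices are hedged. When $I$ is the $j$-th of them, the deviation is at least $ja$. The expectation is then at least $ak^2/(2H)\ge aH/8$. ∎

**Lower bound part.** The state $(h,f,o,p)$ consists of a slow reserve, a fast reserve, a gate and a position. With $W=[0,1]$, the dynamics are
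$$h'=u^1,\qquad f'=u^2,\qquad o'=h+w,\qquad p'=p+u^3 .$$
The polytope $\Gamma$ is given by $h,f,p,p+u^3\in[0,1]$, $o\in[0,2]$ and
$$0\le u^1\le\min\{1,2h\},\qquad0\le u^2\le\min\{1,4f\},\qquad|u^3|\le\min\{f,o\}.$$
The system is controllable. The zero action is safe at every state of the box, so $\Gamma$ is invariant. From $x_1=(\frac12,\frac12,1,\frac12)$, the constant action $(\frac12,\frac12,0)$ is a fallback with positive margin.

*Construction.* Fix an integer $J\ge2$, and put $\mu=4^{-J}$ and $H=J/\mu$. Divide the times $t\ge3$ into blocks of length $2H$. In each complete block, draw $s$ uniformly from its first $H$ times, and call $\sigma=s+J+1$ a *gate time*. Let $w_{\sigma-1}=1$ for each gate time, and $w_t=0$ otherwise.

The demonstrator moves to $p=0$ in the first step. For $t\ge2$ it keeps $h_t=0$ and $f_t=4^{t-\sigma}$, where $\sigma\ge t$ is the next gate time. If there is none, $f_t=0$. At each gate time $f=o=1$, and the demonstrator flips $p$ between $0$ and $1$. This trajectory is safe.

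The commands are the same trajectory, except that every value $f_t<\mu$, and the action $u^2_{t-1}$ producing it, is replaced by zero. The total difference is at most $2\mu/3$ per block, so
$$D(\pi^U,\pi^D)\le\frac{\mu}{2H}=\frac{\mu^2}{2J}.$$
The first observation that reveals $s$ is the command $\hat u^2_s=\mu$.

*Loss without hedging.* Suppose $\|x_s-\hat x_s\|\le\mu/8$. Safety implies $f_\sigma\le4^{J+1}\mu/8=1/2$. It also implies $o_{s+j}\le2^j\mu/8$ for all $0\le j\le2J$ with $s+j\ne\sigma$. So for $s\le t\le s+2J$,
$$|p_t-\hat p_s|\le\frac\mu8+\frac12+\sum_{j<2J}\frac{2^j\mu}8\le\frac34 .$$
At the $J-1$ times $\sigma<t\le s+2J$ we have $|\hat p_t-\hat p_s|=1$. The deviation in the block is therefore at least $(J-1)/4\ge J/8$.

*Conclusion.* Lemma 2 with $a=\mu/8$ and $\ell=J/8$ gives expected deviation at least $J/64$ per block. For $T\ge6H$ there are at least $T/(4H)$ complete blocks, so $\mathbb E\Delta/T\ge\mu/256$.

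Take the smallest $J\ge2$ with $\mu^2/(2J)\le\varepsilon$. Then $\mu=\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$ and $H=\Theta(\sqrt{\log(1/\varepsilon)/\varepsilon})$. Inequality (3) completes the proof. ∎

### A.3 Structure of Traps and Proof of Theorem 2(a)

We use three standard facts. Here $\operatorname{ri}$ denotes the relative interior.

- **Hoffman's bound** (Hoffman, 1952). For each polyhedron $Q\subset\mathbb R^{n+m}$ there is $\beta$ such that, for every $z$ and every $x$ in the projection of $Q$,
$$\operatorname{dist}\big(z,\,Q\cap(\{x\}\times\mathbb R^m)\big)\le\beta\big(\|x(z)-x\|+\operatorname{dist}(z,Q)\big).$$
- **Steiner point** (Schneider, 2014). The Steiner point of a nonempty compact convex set lies in its relative interior and is continuous for the Hausdorff metric.
- **Fibers** (Rockafellar, 1970, Theorem 6.8). A point $(x,u)$ lies in the relative interior of a convex set if and only if $x$ lies in the relative interior of the projection and $u$ lies in that of the fiber over $x$.

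By the first two facts, playing the Steiner point of $\Gamma(x)$ is a continuous feedback on $C$. We call it the *Steiner feedback*. Let $\operatorname{face}(x)$ denote the smallest face of $C$ containing $x$.

**Lemma 3.** *Let $z=(x,u)$ with $u\in\operatorname{ri}\Gamma(x)$. Let $z'\in\Gamma$ with $x(z')\in\operatorname{face}(x)$. Then $z-\eta(z'-z)\in\Gamma$ for small $\eta>0$, and $Fz'+w\in\operatorname{face}(Fz+w)$ for all $w\in W$.*

*Proof.* By the third fact, $z$ lies in the relative interior of $\Gamma\cap(\operatorname{face}(x)\times\mathbb R^m)$. This set contains $z'$, which gives the first claim. It follows that $Fz+w$ is a convex combination, with positive coefficients, of $Fz'+w$ and another point of $C$. This gives the second claim. ∎

**Lemma 4.** *Exactly one of the following holds.*

1. *There is no trap. Moreover, there are $N_0$ and a compact set $C_0\subset\operatorname{int}C$ such that the Steiner feedback takes every $x\in C$ into $C_0$ in $N_0$ steps, for all disturbances.*
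2. *There is a trap. Moreover, there is a periodic safe trajectory $z^*$, under periodic disturbances $w^*$, with $x_t^*\in\partial C$ and $u_t^*\in\operatorname{ri}\Gamma(x_t^*)$ for all $t$.*

*Proof.* Under the Steiner feedback, interior states have interior successors. To see this, apply Lemma 3 with $z'=y_1$ and note that $Fy_1+w\in\operatorname{int}C$.

Let $N_0$ be the number of faces of $C$. Suppose that every Steiner run of $N_0$ steps ends in the interior. Then there is no trap. The endpoints are a continuous image of $C\times W^{N_0}$, so they form a compact set $C_0$.

Otherwise some run has $N_0+1$ consecutive boundary states, so $\operatorname{face}(x_i)=\operatorname{face}(x_j)$ for some $i<j$. By Lemma 3, the Steiner feedback under $w_i,\dots,w_{j-1}$ maps this face continuously into itself, passing only through proper faces. Brouwer's fixed point theorem gives a periodic orbit $z^*$. By Lemma 3 again, every safe trajectory from $x_1^*$ under $w^*$ has $x_t\in\operatorname{face}(x_t^*)\subset\partial C$. This is a trap. ∎

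**Proof of Theorem 2(a).**

*Recovery.* We first show that there is $N\ge1$ such that, from any safe state at any time, a safe causal strategy reaches the fallback state in exactly $N$ steps.

The strategy begins by entering $C_0$. For a fixed small $\lambda_0>0$, each point of $C_0$ can be written as $(1-\lambda_0)p+\lambda_0x(y_t)$ with $p\in C$. Blend with any safe guide starting from $p$, raising the weight from $\lambda_0$ to $1$ by factors of at most $q$. After $n$ further steps $e_t=0$, because $M^n=0$.

*The layer.* The layer follows the shadow until $\delta_t>0$ for the first time. From then on it works in epochs, using constants $\kappa$ and $K_1$ fixed below. An epoch starting at time $s$ has scale $\lambda=\min\{1,K_1\delta_s\}$ and weights
$$\lambda_t=\lambda q^{-\max\{0,\,t-s-N\}} .$$
The next epoch starts at the first $t>s$ with $\delta_t>\kappa\lambda_t$.

For the first $N$ steps of an epoch, the layer simulates two safe trajectories from $x_s$:

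- $z'$, which always takes the safe action nearest to $\hat u_t$;
- $z''$, which follows the recovery strategy.

It executes $(1-\lambda)z'+\lambda z''$, which is safe by convexity. From time $s+N$ on, it blends with guide $\hat z$ and weights $\lambda_t$.

*One epoch.* Call an epoch *admissible* if $\lambda=1$ or $\max\{\|x_s-\hat x_s\|,\delta_s\}\le\kappa\lambda$. Hoffman's bound and the dynamics give
$$\|z_t'-\hat z_t\|\le\beta(\|x_t'-\hat x_t\|+\delta_t),\qquad\|x_{t+1}'-\hat x_{t+1}\|\le\|F\|\,\|z_t'-\hat z_t\| .$$
Consider an admissible epoch with $\lambda<1$. As long as it lasts, $\|z'_t-\hat z_t\|$ for $t<s+N$ and $|x'_{s+N}-\hat x_{s+N}|$ are at most $K_0\kappa\lambda$, where $K_0\ge1$ does not depend on $\kappa$. Set $\kappa=r/(2K_0)$.

At time $s+N$ we have $e_{s+N}=(1-\lambda)(x'_{s+N}-\hat x_{s+N})$, so $|e_{s+N}|\le\lambda r/2$. This also holds when $\lambda=1$. Since $\kappa\le r/2$, Lemma 1 applies for the rest of the epoch. An admissible epoch is therefore safe and satisfies
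$$\|z_t-\hat z_t\|\le2R\lambda_t .\tag{4}$$
The only exception is the first step of an epoch of scale one, where the bound is $R+\delta_s$.

*All epochs are admissible.* Put $K_1=\max\{1/\kappa,\ 2Rq\|F\|/\kappa^2\}$. The first epoch is admissible because $x_s=\hat x_s$.

Suppose an admissible epoch is followed at time $t$ by an epoch of scale $\lambda'=K_1\delta_t<1$. Then $\delta_t\le\kappa\lambda'$. The old weight satisfies $\lambda_t<\delta_t/\kappa<1$, so step $t-1$ was not the exception to (4). Hence
$$\|x_t-\hat x_t\|\le2Rq\|F\|\lambda_t\le2Rq\|F\|\,\delta_t/\kappa\le\kappa\lambda' ,$$
and the new epoch is admissible.

By (4), an epoch starting at $s$ contributes at most $\delta_s+2RK_1\delta_s\big(N+\frac q{q-1}\big)$ to $\Delta$. Thus $\Delta\le KV$, and (1) gives the claim. The layer is transparent by construction. ∎

### A.4 Proof of Theorem 2(b)

Take $z^*$ and $w^*$ from Lemma 4, with period $P$. We use the disturbances $w^*$ throughout. A *slot* is a time $s\equiv1\pmod P$.

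Let $\mathcal K_t$ be the tangent cone of $\Gamma$ at $z_t^*$, so that $\Gamma\subset z_t^*+\mathcal K_t$. Since $\Gamma$ is a polytope and $z^*$ is periodic, there is $r_0>0$ such that $z_t^*+d\in\Gamma$ whenever $d\in\mathcal K_t$ and $\|d\|\le r_0$.

**Sensitivity of the trap.** A *variation* of length $j$ is a sequence $d=(d_0,\dots,d_j)$ with $d_i\in\mathcal K_{1+i}$ and $x(d_{i+1})=Fd_i$. For every safe trajectory $z$, the difference $z-z^*$ on a window starting at a slot is a variation. Let $Y_j$ be the convex cone of variations with $x(d_0)=0$.

For $d\in Y_j$ and small $\eta>0$, the sequence $z^*+\eta d$ is a safe trajectory from $x_1^*$. This has two consequences.

- Applying Lemma 3 step by step gives $-d\in Y_j$. So $Y_j$ is a linear space.
- By invariance of $\Gamma$, the trajectory can be continued safely. So $d$ extends to an element of $Y_{j+1}$.

Let $[d]$ be the distance from $d$ to $Y_j$ in the norm $\max_i\|d_i\|$. This is a seminorm. Define
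$$S_j=\sup\{[d]: d\text{ is a variation of length }j\text{ with }\|x(d_0)\|\le1\}.$$
We establish three estimates for $S_j$.

*Upper growth.* There is $\beta_1\ge2$ with
$$S_0\le\beta_1,\qquad S_{j+1}\le\beta_1S_j .\tag{5}$$
By Hoffman's bound for the finitely many cones $\mathcal K_t$, each $g\in\mathcal K_t$ is within $\beta\|x(g)\|$ of a point of $\mathcal K_t$ with zero state. This bounds $S_0$.

Now take a variation of length $j+1$ with $\|x(d_0)\|\le1$. Subtract an extension of the element of $Y_j$ nearest to $(d_0,\dots,d_j)$. The result is a variation whose entries $0,\dots,j$ have norm at most $S_j$. Its last state therefore has norm at most $\|F\|S_j$. Subtracting a suitable $(0,\dots,0,g')\in Y_{j+1}$ reduces its last entry to norm at most $\beta\|F\|S_j$. This proves (5).

*Depth.* Every safe trajectory satisfies, for each slot $s$,
$$\operatorname{dist}(x_{s+j},\partial C)\le[z-z^*]\le S_j\|x_s-x_s^*\| ,\tag{6}$$
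where the seminorm is taken on the window $s,\dots,s+j$. The second inequality follows from the definition of $S_j$.

For the first, let $\nu$ be a unit inner normal of $C$ at $x^*_{s+j}$. The functional $d\mapsto\nu\cdot x(d_j)$ is nonnegative on variations, so it vanishes on the linear space $Y_j$. It is therefore at most $[d]$. Its value at $z-z^*$ is at least $\operatorname{dist}(x_{s+j},\partial C)$.

*Lower growth.* Blend with guide $z^*$, weights $\lambda_{s+i}=q^{i-j}$ and $e_s=0$. This trajectory starts within $Rq^{-j}$ of $x_s^*$. It ends within $r/2$ of the fallback state, and hence at distance at least $r/2$ from $\partial C$. By (6),
$$S_j\ge\frac{r}{2R}\,q^j .\tag{7}$$

**Joining pieces.** Let $\zeta$ be a concatenation of trajectories, with a jump $g=x(\zeta_t)-F\zeta_{t-1}-w^*_{t-1}$ at time $t$. Subtract $\bar GM^ig$ from $\zeta_{t+i}$ for $0\le i<n$. This removes the jump, changes nothing before time $t$, and changes the sequence by at most $K\|g\|$ in total.

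**General layers.** Let $\mu>0$ be small, and let $j$ be minimal with $\mu S_j>r_0/\beta_1$. By (5) and (7), $\mu S_j\le r_0$ and $j=O(\log(1/\mu))$. Choose a variation $d$ with $\|x(d_0)\|\le1$ and $[d]\ge S_j/2$. After subtracting its nearest element of $Y_j$, we may assume $\max_i\|d_i\|=[d]\le S_j$. Then $z^*+\mu d$ is safe.

Let $H=\lceil1/\mu\rceil$. Each block has length $2PH$ and consists of four safe pieces.

1. *Descent.* Start on the fallback and blend with guide $z^*$. Divide the weight by $q$ in each step, from $1$ until it is at most $\mu$.
2. *Waiting.* Follow $z^*$ until a slot $s$. This slot is uniform among the first $H$ slots that come more than $n$ steps after the descent.
3. *Departure.* Follow $z^*+\mu d$ at the times $s,\dots,s+j$.
4. *Ascent.* Blend with any safe continuation of the departure as guide, starting from weight $\mu$ and $e=0$. Multiply the weight by $q$ in each step, capped at $1$, until the block ends.

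Everything except the waiting takes $O(\log(1/\mu))$ steps before the fallback is reached again. So for small $\mu$, each block ends on the fallback. After the last complete block, follow the fallback.

Each block has three jumps of size $O(\mu)$. Removing them gives commands $\hat z$ with violation $O(\mu)$ per block. By Proposition 1, there is a safe demonstrator with $D(\pi^U,\pi^D)\le K_2\mu^2$. Choose $\mu=\sqrt{\varepsilon/K_2}$.

At the chosen slot, $\hat x_s=x_s^*$. Suppose $\|x_s-\hat x_s\|\le\mu/4$. On the window $s,\dots,s+j$, inequality (6) gives $[z-z^*]\le\mu S_j/4$. On the other hand, $[\hat z-z^*]\ge\mu S_j/2-K\mu$. Hence, for small $\mu$,
$$\max_{0\le i\le j}\|z_{s+i}-\hat z_{s+i}\|\ge[\hat z-z]\ge\frac{\mu S_j}4-K\mu\ge\frac{r_0}{8\beta_1}.$$

Lemma 2 now gives expected deviation at least $\min\{r_0/(16\beta_1),\,1/32\}$ per block. For $T\ge2PH$ there are at least $T/(4PH)$ complete blocks, so $\mathbb E\Delta/T\ge c\mu$. The first claim follows from (3).

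**Transparent layers.** Let the commands descend with weights $\lambda_t=q^{1-t}$ until the first slot $s\ge T/2$. All commands before $s$ are safe, so a transparent layer follows them. Thus $\|x_s-x_s^*\|\le Rq^{1-T/2}$.

At time $s$, start an ascent from weight $\varepsilon$, with a safe guide starting at $\hat x_s$. Remove the resulting jump, which has size $O(\varepsilon)$. Then $V\le K\varepsilon$, so Proposition 1 gives an $\varepsilon$-instance once $T$ exceeds a constant.

After $O(\log(1/\varepsilon))$ further steps, the commands coincide with the fallback, whose states are at distance at least $r$ from $\partial C$. By (5) and (6), the real state satisfies
$$\operatorname{dist}(x_{s+j},\partial C)\le\beta_1^{\,j+1}Rq^{1-T/2}\le r/2\qquad\text{for }j\le c_1T ,$$
where $c_1\in(0,1/4]$ is a constant and $T$ is large.

If $T\ge K\log(1/\varepsilon)$, the deviation is therefore at least $r/2$ on at least $c_1T/2$ steps. The second claim follows from (3). ∎

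### A.5 Elaboration of Remark 1

**Curved sets.** Fix $\alpha\in(0,1)$. Let $x'=u^1$, $x_1=1/2$ and
$$\Gamma=\{x,u^1\in[0,1],\ 0\le u^2\le x^\alpha\}.$$
We show that the optimal error for long horizons is $\Theta(\varepsilon^{1/(2-\alpha)})$.

For the upper bound, clip $\hat u_t^1$ to $[\gamma,1]$ and $\hat u_t^2$ to $[0,x_t^\alpha]$. The safe pair nearest to $\hat z_t$ has state at most $x_t+\delta_t$. Moreover, $(x_t+\delta_t)^\alpha-x_t^\alpha\le\gamma^{\alpha-1}\delta_t$. So the error is $O(\gamma+\varepsilon\gamma^{\alpha-1})$, and we take $\gamma=\varepsilon^{1/(2-\alpha)}$.

For the lower bound, use blocks of length $H=\lceil\mu^{\alpha-1}\rceil$ after the first step. Command the zero action, except for $\hat u^2=\mu^\alpha$ at one uniformly random time per block. Then $V/T\le\mu^{2-\alpha}$. Lemma 2 with $a=\mu/2$ and $\ell=(1-2^{-\alpha})\mu^\alpha$ gives $\mathbb E\Delta/T\ge c\mu$. Proposition 1 and (3) complete the argument.

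**Non-convex sets.** Let $x'=u$, $x_1=1/2$ and
$$\Gamma=\big(([0,1]\cup[2,3])\times[2,3]\big)\ \cup\ \big(([0,1]\cup[4,5])\times[4,5]\big).$$
All assumptions except convexity hold. Command $\hat u_1=2.5$, followed by either the constant $2.5$ or the constant $4.5$. Both are $(4/T)$-instances. The layer's first action commits it permanently to one of the two intervals, so it has constant per-step error in at least one of these instances. ∎
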